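# Attainable Sums of $k$-Wise Independent Loads and Distributionally Robust Wardrop Equilibrium in Large Aggregative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$-player aggregative congestion games with one linear coupling constraint that must hold with probability $1-\varepsilon$. Each player knows the law of its own coefficients, while the joint law is known only to be $k$-wise independent. Our main theorem concerns the laws that the total load can have. Suppose that the individual loads are bounded and have bounded densities on their own scales. Consider a compactly supported target law with the correct first $k$ moments and at least $k$ support points. We prove that it is attained *exactly* once each load is small enough relative to the standard deviation of the total. The required smallness depends on the range and nondegeneracy of the target, and is not made explicit. Both the moment condition and the $k$ support points are necessary. Consequently, for such loads and a capacity above a constant multiple of $\sqrt N$, the distributionally robust game coincides with a worst-case game. Its uncertainty set is a product for $k=1$ and an ellipsoid for $k=2$. For bounded, possibly discrete marginals with uniformly nondegenerate covariances, the same reformulations hold up to a capacity error independent of $N$. For these marginals, $k\ge3$, and $\varepsilon$ below an explicit threshold, an ellipsoid whose radius is determined by Hermite polynomials is correct up to $o(\sqrt N)$.

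## I. Introduction

Aggregative congestion games model populations that compete for a shared resource, such as electric vehicles (EVs) charging from one grid. Player $i$ pays
$$J_i(x_i,\sigma(\boldsymbol x))=p_i(x_i)+q(\sigma(\boldsymbol x))^\top x_i ,$$
where $\sigma(\boldsymbol x)$ is the average strategy. At a generalized Wardrop equilibrium (GWE), each player optimizes with this average held fixed, subject to a common capacity constraint [2]. We consider the constraint $\sum_i\rho_i^\top x_i\le b$ with uncertain coefficients $\rho_i$.

Peng, Chen, Belgioioso and Johansson [1] enforce this constraint over a product of polytopes and seek the resulting robust GWE (RGWE). They prefer this model to distributionally robust optimization (DRO), because distributionally robust chance constraints often lead to mixed-integer games [3]. However, a product set reserves capacity of order $N$, whereas independent loads fluctuate on the scale $\sqrt N$. This raises two questions. Which probabilistic knowledge does the worst-case model represent? How much capacity is released by further knowledge?

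In a network, each player can learn its own law, and small groups can be tested for independence. Mutual independence of the entire population is much harder to justify. We therefore consider all joint laws with the prescribed marginals under which any $k$ players are independent. The case $k=1$ permits arbitrary dependence.

Three lines of earlier work are closest to this problem.

The first gives exact convex reformulations for other ambiguity sets; see [4]. Examples are Wasserstein balls around a Gaussian law [5] and all laws with a given mean and covariance [6]. In the latter case the adversary may alter the marginals, so the result is only an upper bound for our problem.

The second treats $k=1$. *Joint mixability* asks whether variables with given marginals can have a constant sum. It is known for classes such as monotone densities and densities bounded from below, under suitable size conditions [7], [8]. Approximate versions determine the worst-case quantile asymptotically [8], [9].

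The third treats $k\ge2$. The first $k$ moments of the sum give the standard tail bounds [10]. For identically distributed bits, symmetrization reduces the extremal problem to a moment problem [11]. Tight bounds are also known for certain events involving unequal, pairwise independent bits [12]. For other marginals, particular constructions show that the central limit theorem can fail [13], [14], including constructions with a general common marginal for $k=2,3$ [15], [16]. These results do not describe the attainable laws of the sum for heterogeneous marginals. That is the case needed here, since the law of $\rho_i^\top x_i$ changes with the strategy.

Our contributions are as follows.

1. We prove a converse to the moment method for every $k$ (Theorem 1). For sufficiently small bounded loads with bounded rescaled densities, every law with the right first $k$ moments, within a fixed range and with a fixed degree of nondegeneracy, is exactly the law of a $k$-wise independent sum. To our knowledge, this is the first general extension of joint mixability to $k\ge2$. We also determine all limit laws for arrays of small, bounded, uniformly nondegenerate loads (Corollary 1).
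2. We identify the corresponding worst-case constraint for bounded marginals with uniformly nondegenerate covariances (Theorem 2). For $k\le2$, its error is a constant number of individual loads. The error vanishes when densities are bounded and no player dominates. For $k\ge3$ and $\varepsilon$ below an explicit threshold, we obtain the exact leading constant of the safety margin.
3. We transfer these statements to equilibria (Theorem 3). For $k\le2$, bounded densities, and capacity above a constant multiple of $\sqrt N$, the DRO game and the worst-case game are identical.

Section II collects preliminaries, and Section III formulates the problem. Section IV states the results, Section V applies them to EV charging, and Section VI concludes. The main proofs are in the Appendix.

## II. Preliminaries

### A. Notations

For $\boldsymbol x=\operatorname{col}(x_1,\dots,x_N)$, let $\|\boldsymbol x\|$ be the Euclidean norm and let $\|\boldsymbol x\|_{\max}=\max_i\|x_i\|$. The total variation (TV) distance between two laws is the largest difference between the probabilities they give to an event. The standard normal density is $\varphi$, and "Gaussian moments" means its moments.

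### B. Limited Independence

A *$k$-coupling* of given random variables is a joint law with the same marginals under which any $k$ of the variables are independent. A sum of functions of at most $k$ variables has the same expectation under all $k$-couplings. In particular, the first $k$ moments of the total are fixed.

**Proposition 1.** Partition the variables into groups, and fix a $k$-coupling within each group. Every $k$-coupling of the resulting group sums is induced by a $k$-coupling of all the variables.

*Proof.* Draw the group sums. Then draw the groups independently, each from its conditional law given its sum. Any $k$ variables meet at most $k$ groups, and these groups are independent with their prescribed laws. ∎

### C. Probabilistic Tools

We use three published facts. In (F2) and (F3), the $X_i$ are independent and centered, and $\sum_i\operatorname{Var}X_i=v^2$.

- **(F1)** [17, Th. 9.22] A polynomial $p$ of degree at most $k$ in independent fair signs satisfies $\|p\|_{L^2}\le e^k\|p\|_{L^1}$.
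- **(F2)** [18, Th. 1.1] Suppose that each $X_i$ has relative entropy at most $D$ with respect to the centered normal law of the same variance. Then $\sum_iX_i$ is within TV distance $C_Dv^{-3}\sum_i\mathbb E|X_i|^3$ of $\mathcal N(0,v^2)$, where $C_D$ depends only on $D$.
- **(F3)** [19] The distribution functions of $\sum_iX_i$ and $\mathcal N(0,v^2)$ differ by at most $v^{-2}\sum_i\mathbb E|X_i|^3$ in $L^1(\mathbb R)$.

If $v=1$ and $|X_i|\le a\le1$, then the first $k$ moments of $\sum_iX_i$ are within $C_ka$ of the Gaussian moments. Indeed, its cumulant of order $j\ge3$ is $O(a^{j-2})$.

### D. Gaussian Quadrature

Let $\mathrm{He}_j$ be the monic Hermite polynomials orthogonal for $\varphi$, and put
$$K_r(z)=\sum_{j=0}^r\frac{\mathrm{He}_j(z)^2}{j!}.$$
Let $\zeta_r$ be the largest zero of $\mathrm{He}_r$. On $[\zeta_r,\infty)$, each $\mathrm{He}_j$ with $j\le r$ is nonnegative and nondecreasing. Two classical facts [20, Chs. 1–2] will be used.

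- **(F4)** If $\mathrm{He}_r(z)\ne0$, some law with $r+1$ atoms has the first $2r$ Gaussian moments and gives mass $1/K_r(z)$ to $z$.
- **(F5)** The $(k+1)$-point Gauss–Hermite law $\nu^{\rm G}$ has positive weights and the first $k$ Gaussian moments.

The Vandermonde matrix of the nodes of $\nu^{\rm G}$ is invertible. Hence any sufficiently small change of its moments of orders $0,\dots,k$ can be produced by changing its weights, with each weight keeping at least half its value. We call this *reweighting* $\nu^{\rm G}$.

## III. Problem Formulation

Player $i\in\{1,\dots,N\}$ chooses $x_i\in\mathcal X_i\subset\mathbb R^n$ and has the cost $J_i$ above. Write $\boldsymbol{\mathcal X}=\prod_i\mathcal X_i$ and $\sigma(\boldsymbol x)=\frac1N\sum_ix_i$.

The vector $\rho_i$ has a known law, with mean $\bar\rho_i$ and covariance $\Sigma_i$. Let $\Pi_k$ be the set of $k$-couplings of $\rho_1,\dots,\rho_N$. For $\varepsilon\in(0,1)$, the capacity required by a profile is
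$$V_k(\boldsymbol x)=\min\{t:\ Q(\boldsymbol\rho^\top\boldsymbol x>t)\le\varepsilon\ \text{ for all }Q\in\Pi_k\}.$$
The distributionally robust feasible set is $\mathcal C_k=\{\boldsymbol x\in\boldsymbol{\mathcal X}:V_k(\boldsymbol x)\le b\}$.

**Definition 1.** Given a feasible set $\mathcal C$, a profile $\boldsymbol x\in\mathcal C$ is a GWE if
$$J_i(x_i,\sigma(\boldsymbol x))\le J_i(y_i,\sigma(\boldsymbol x))\quad\text{whenever }(y_i,\boldsymbol x_{-i})\in\mathcal C.$$
It is *variational* if $\boldsymbol F(\boldsymbol x)^\top(\boldsymbol y-\boldsymbol x)\ge0$ for all $\boldsymbol y\in\mathcal C$, where $F_i(\boldsymbol x)=\nabla p_i(x_i)+q(\sigma(\boldsymbol x))$. A GWE for $\mathcal C_k$ is called a *distributionally robust GWE* (DRGWE).

**Assumption 1.** Each $\mathcal X_i$ is nonempty, compact, convex, and contained in the ball of radius $R$ about the origin. Each $p_i$ is continuously differentiable and strongly convex. The map $q$ is continuous and monotone.

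**Assumption 2.** For some $\kappa\ge1$ and all $i$, we have $\|\rho_i\|\le1$ almost surely and $\Sigma_i\succeq\kappa^{-2}I$.

**Assumption 3.** For every $i$ and every unit vector $e$, the variable $e^\top\rho_i$ has a density bounded by $\kappa$.

Assumption 1 follows from the corresponding conditions of [1]. The unit bound in Assumption 2 is a normalization, and discrete empirical laws are allowed there. Assumption 3 is used only for exact equalities. The marginals may differ from player to player and may be skewed or multimodal.

## IV. Main Results

Subsection IV-A describes the attainable laws of the total load. Subsection IV-B derives the worst-case reformulation, and Subsection IV-C compares the equilibria.

### A. Attainable Laws of the Total Load

Besides fixing $k$ moments, $k$-wise independence imposes a second restriction.

**Proposition 2.** Let $X_1,\dots,X_N$ be bounded, and let $X_1$ have at least $k$ support points. Under every $k$-coupling, $S=\sum_iX_i$ has at least $k$ support points.

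*Proof.* Otherwise $p(S)=0$ almost surely for a monic polynomial $p$ of degree $r\le k-1$. For bounded $g$, the product $p(S)g(X_1)$ is a sum of functions of at most $k$ variables. Its expectation therefore also vanishes under full independence. Under that law, $\mathbb E[p(S)\mid X_1]$ is a monic polynomial of degree $r$ in $X_1$. It cannot vanish at $k$ points. ∎

The next definition is a quantitative form of having $k$ support points.

**Definition 2.** For $T\ge1$, a law $\nu$ is *$(k,T)$-spread* if it is supported in $[-T,T]$ and
$$H_\nu:=\Big(\int s^{i+j}\,\nu(ds)\Big)_{0\le i,j\le k-1}\succeq T^{-1}I .$$

Every compactly supported law with at least $k$ support points is $(k,T)$-spread for some $T$. The matrix condition is automatic for $k=1$. It is also automatic for $k=2$ when $\nu$ is centered with variance at least one.

Our main theorem shows that a large population imposes no further restriction on such laws. Its proof is in Appendix A.

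**Theorem 1.** For every integer $k\ge1$ and all $\kappa,T\ge1$, there are $\delta,C_0>0$ with the following property. Let $X_1,\dots,X_N$ be independent and centered, with
$$|X_i|\le a_i,\qquad \operatorname{Var}X_i\ge a_i^2/\kappa^2>0,\qquad \sum_i\operatorname{Var}X_i=1, \tag{1}$$
and suppose that $a:=\max_ia_i\le\delta$.

1. Suppose that each $X_i$ has a density bounded by $\kappa/a_i$. Then every $(k,T)$-spread law with the same first $k$ moments as $\sum_iX_i$ is the law of the sum under some $k$-coupling.
2. Without the density hypothesis, there is a centered variable $\xi$, independent of the $X_i$ and with $|\xi|\le C_0a$, for which the following holds. For every $(k,T)$-spread law $\nu$ with the same first $k$ moments as $\sum_iX_i+\xi$, some $k$-coupling has its sum almost surely within $C_0a$ of a variable with law $\nu$.

For example, under the hypotheses of part 1, the loads can be pairwise independent while their total takes only two values.

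**Corollary 1.** Consider a sequence of families satisfying (1), with $\kappa$ fixed and $a\to0$. The possible weak limits of their sums under $k$-couplings are exactly the weak limits of laws having the first $k$ Gaussian moments.

**Remark 1.** The threshold $\delta$ must depend on $T$. Suppose that a pairwise independent sum $S$ takes only the values $z$ and $-1/z$. Since $\mathbb E[S\mid X_i]=X_i$, the conditional probability of $S=z$ is $(1+zX_i)/(1+z^2)$. This forces $zX_i\ge-1$.

### B. Worst-Case Reformulation

For $k=1$, define
$$\boldsymbol P_1=\prod_iP_i,\qquad P_i=\{\mathbb E[g(\rho_i)\rho_i]:\ 0\le g\le1/\varepsilon,\ \mathbb Eg(\rho_i)=1\}.$$
The set $P_i$ is the zonoid trimmed region of $\rho_i$ [21]. Its support function at $x_i$ is the mean of the upper $\varepsilon$-tail of $\rho_i^\top x_i$.

For $k\ge2$, put $r=\lfloor k/2\rfloor$ and $\varepsilon_k=1/K_r(\zeta_r)$. Thus $\varepsilon_2=\varepsilon_3=1$, $\varepsilon_4=\varepsilon_5=1/2$, and $\varepsilon_6=\varepsilon_7=1/6$. For $\varepsilon<\varepsilon_k$, let $z_k>\zeta_r$ be the unique solution of
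$$K_r(z_k)=1/\varepsilon. \tag{2}$$
In particular, $z_2=z_3=(1/\varepsilon-1)^{1/2}$ and $z_4=z_5=(2/\varepsilon-3)^{1/4}$. With $\boldsymbol\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_N)$, define
$$\boldsymbol P_k=\{\bar{\boldsymbol\rho}+z_k\boldsymbol\Sigma^{1/2}\boldsymbol u:\ \|\boldsymbol u\|\le1\}.$$

In all cases, write $h_k(\boldsymbol x)=\max_{\boldsymbol\rho\in\boldsymbol P_k}\boldsymbol\rho^\top\boldsymbol x$. For $k\ge2$,
$$h_k(\boldsymbol x)=\sum_i\bar\rho_i^\top x_i+z_k\Big(\sum_ix_i^\top\Sigma_ix_i\Big)^{1/2}. \tag{3}$$

The following theorem is proved in Appendix B.

**Theorem 2.** Let Assumption 2 hold, and let $\varepsilon<\varepsilon_k$ if $k\ge2$. There are $C_1,\delta_1>0$, depending only on $k,\kappa,\varepsilon$, such that the following hold for all $N$, $n$ and $\boldsymbol x$.

1. If $k\le2$, then $h_k(\boldsymbol x)-C_1\|\boldsymbol x\|_{\max}\le V_k(\boldsymbol x)\le h_k(\boldsymbol x)$.
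2. If $k\le2$, Assumption 3 holds, and $\|\boldsymbol x\|_{\max}\le\delta_1\|\boldsymbol x\|$, then $V_k(\boldsymbol x)=h_k(\boldsymbol x)$.
3. If $k\ge3$, then for every $\eta>0$ there is $C_\eta$, depending only on $k,\kappa,\varepsilon,\eta$, such that
$$h_k(\boldsymbol x)-\eta\|\boldsymbol x\|-C_\eta\|\boldsymbol x\|_{\max}\le V_k(\boldsymbol x)\le h_k(\boldsymbol x)+C_1\|\boldsymbol x\|_{\max}.$$

**Remark 2.** The upper bounds follow from classical arguments, and part 1 for $k=1$ is essentially in [9]. The new content consists of the equalities and the lower bounds for $k\ge2$. Under the hypotheses of part 2, knowing all marginals and that all pairs are independent gives exactly the same constraint as knowing only the mean and covariance [6].

### C. DRGWE vs. RGWE

Let $\mathcal R_k(b)=\{\boldsymbol x\in\boldsymbol{\mathcal X}:h_k(\boldsymbol x)\le b\}$. This set is compact and convex. Its GWEs are the RGWEs for the uncertainty set $\boldsymbol P_k$. The next theorem is proved in Appendix C.

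**Theorem 3.** Let Assumptions 1 and 2 hold, and let $\varepsilon<\varepsilon_k$ if $k\ge2$.

1. Suppose that $k\le2$, Assumption 3 holds, and $b\ge(1+z_2)R\sqrt N/\delta_1$. Then $\mathcal C_k=\mathcal R_k(b)$, so the DRGWEs are exactly the RGWEs. If this set is nonempty, there is exactly one variational DRGWE.
2. Put $b'=b$ for $k\le2$ and $b'=b-C_1R$ for $k\ge3$. Suppose that $h_k(\bar{\boldsymbol x})\le b'-\gamma N$ for some $\bar{\boldsymbol x}\in\boldsymbol{\mathcal X}$ and $\gamma>0$. Then the variational RGWE $\boldsymbol x^\star$ for $\mathcal R_k(b')$ belongs to $\mathcal C_k$, and every $\boldsymbol y\in\mathcal C_k$ satisfies
$$\sum_i\big[J_i(x_i^\star,\sigma(\boldsymbol x^\star))-J_i(y_i,\sigma(\boldsymbol x^\star))\big]\le\frac{2RG}{\gamma}\,\Delta .$$
Here $G=\max_i\max_{\boldsymbol{\mathcal X}}\|F_i\|$. One may take $\Delta=C_1R$ for $k\le2$, and $\Delta=\eta R\sqrt N+(C_\eta+C_1)R$ with any $\eta>0$ for $k\ge3$.

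In part 1 the two games have the same costs and feasible set, so their generalized Nash equilibria also coincide. In part 2 with $k\le2$ and fixed $R,G,\gamma$, the gain summed over all players stays bounded as $N$ grows.

**Remark 3.** If $\rho_i$ has finite support, then $P_i$ is a polytope and $\mathcal R_1(b)$ is a constraint of the form used in [1]. If every atom has mass at least $\varepsilon$, then $P_i$ is the convex hull of the support. The model of [1] thus represents known marginals with unknown dependence, up to the error in Theorem 2. For $k\ge2$, formula (3) involves only two sums of private scalars, which can be obtained by network averaging.

## V. Application to Robust EV Charging

Consider one charging period in which $N$ vehicles each choose $x_i=1$. Let $\rho_i$ be uniform on $[0.1,0.9]$, the widest interval in the case study of [1], and let $\varepsilon=0.01$. Assumptions 2 and 3 hold with $\kappa=5$. Table I gives the capacity required beyond the mean load $N/2$. The entries come from the formulas above, with rounded coefficients.

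**Table I. Required safety margin**

| Model | Margin | Status |
|---|---|---|
| Every realization | $0.4N$ | exact |
| $k=1$ | $0.396N$ | exact for large $N$ |
| $k=2$ | $2.30\sqrt N$ | exact for large $N$ |
| $k=3$ | $2.30\sqrt N$ | leading term |
| $k=4,5$ | $0.87\sqrt N$ | leading term |
| $k=6,7$ | $0.70\sqrt N$ | leading term |
| Full independence | $0.54\sqrt N$ | leading term |

Knowing the marginals saves only one percent of the worst-case margin. Pairwise independence changes the order of the margin. Triplewise independence adds nothing to leading order, whereas four-wise independence removes about $62\%$ of what remains. By the lower bounds in Theorem 2, no method that is safe for all of $\Pi_k$ can improve the corresponding leading coefficient.

## VI. Conclusion

For many small bounded loads with bounded rescaled densities, $k$-wise independence restricts a spread law of the total only through its first $k$ moments. This gives exact worst-case forms of the distributionally robust game for $k\le2$ and large capacity. For $k\ge3$ and $\varepsilon<\varepsilon_k$, it gives an ellipsoidal form that is exact to leading order. We have not estimated the threshold $\delta$ or the rate of the $o(\sqrt N)$ error. These questions, and the extension to several simultaneous constraints, are left open.

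## Appendix

### A. Proof of Theorem 1 and Corollary 1

We first remove large deviations without changing any $k$-dimensional marginal. The argument for signs follows the duality and hypercontractivity idea of Austrin and Håstad [22]. The passage to general variables adapts digit-by-digit rounding from discrepancy theory [23].

**Lemma 1.** Let $X_i$ be finitely many independent centered variables with $|X_i|\le a_i$, and let $0<\eta\le1/2$. Some $k$-coupling is within TV distance $\eta$ of the independent one and satisfies
$$\Big|\sum_iX_i\Big|\le C_k\sqrt{\log(1/\eta)}\,\Big(\sum_ia_i^2\Big)^{1/2}\quad\text{almost surely.}$$

*Proof.* Consider fair signs $e_i$, a vector $d$, and the event $E=\{|\sum_id_ie_i|\le t\|d\|\}$. Hoeffding's inequality gives $\mathbb P(E^c)\le2e^{-t^2/2}$. Put $\vartheta=\sqrt2\,e^{k-t^2/4}$, and suppose that $\vartheta\le1/2$.

By Cauchy–Schwarz and (F1), every polynomial $p$ of degree at most $k$ satisfies $\mathbb E[|p|1_{E^c}]\le\vartheta\,\mathbb E|p|$. Therefore
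$$|\mathbb E[p1_{E^c}]|\le2\vartheta\,\mathbb E[|p|1_E].$$
By Hahn–Banach, there is a function $h$ on $E$ with $|h|\le2\vartheta$ and $\mathbb E[ph1_E]=\mathbb E[p1_{E^c}]$ for all such $p$. The density $(1+h)1_E$ thus defines a $k$-coupling of the signs. It is supported on $E$ and is within TV distance $2\vartheta$ of the uniform law.

In general, write $X_i=f_i(U_i)$, where $f_i$ is nondecreasing with values in $[-a_i,a_i]$ and
$$U_i=\sum_{l=1}^L2^{-l}B_{il}+2^{-L}U_i'.$$
Here the $B_{il}$ are fair bits and $U_i'$ is uniform on $[0,1)$. Reveal $U_i'$ first, and then $B_{iL},\dots,B_{i1}$. This gives the martingale expansion
$$X_i=\mathbb E[X_i\mid U_i']+\sum_{l=1}^L(2B_{il}-1)d_{il},$$
where $d_{il}$ depends only on what was revealed earlier.

The number $2d_{il}$ is an average of increments of $f_i$ over $2^{l-1}$ disjoint intervals. Hence $|d_{il}|\le2^{1-l}a_i$. Similarly, $|\mathbb E[X_i\mid U_i']|\le2^{1-L}a_i$. Choose $L$ so that $2^{1-L}\sum_ia_i\le(\sum_ia_i^2)^{1/2}$.

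Draw the $U_i'$ independently. For $l=L,\dots,1$, draw the signs of level $l$, conditionally on the past, from the coupling constructed above. Use $d=(d_{il})_i$, and choose $t=t_l$ so that $2\vartheta=2^{-l}\eta$.

Any $k$ of the $U_i$ are then independent and uniform. The TV errors sum to at most $\eta$. Finally, $\sum_l2^{1-l}t_l\le C_k\sqrt{\log(1/\eta)}$, which gives the bound. ∎

The proof of Theorem 1 has five steps. Step 1 encodes the target in a polynomial kernel. Step 2 reduces the problem to boundedly many blocks, most of which share one lattice component. Step 3 constructs a reference coupling. Step 4 realizes the kernel by nonnegative measures on lattice hyperplanes, and Step 5 assembles the final coupling.

We choose four parameters in this order: $\tau$ small, $\eta$ small, an integer $M$ large, and $\delta$ small. Each depends only on $k,\kappa,T$ and the preceding parameters. Constants $c,C>0$ depend only on $k,\kappa,T$.

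The two parts are proved together. For part 2, adjoin $2M$ independent auxiliary variables, uniform on $[-a/\eta,a/\eta]$. Let $\xi$ be their sum, and set $C_0=2M/\eta$. It suffices to find a $k$-coupling of the enlarged family whose sum has law $\nu$, and then to delete the auxiliary variables. Below, $S$ is the sum of the whole family. Its first $k$ moments equal those of $\nu$, and they approach the Gaussian moments as $\delta\to0$.

**Step 1: The kernel.** Define
$$w(v,s)=\sum_{i,j=0}^{k-1}(H_\nu^{-1})_{ij}v^is^j,\qquad \pi(v)=v^k-\int w(v,s)s^k\,\nu(ds).$$
Their coefficients are bounded by $C$, because $\nu$ is $(k,T)$-spread. The kernel $w$ reproduces polynomials of degree at most $k-1$. Hence, if $p$ has degree at most $k$ and its coefficient of $s^k$ is $c_p$, then
$$\int w(v,s)p(s)\,\nu(ds)=p(v)-c_p\pi(v). \tag{4}$$
By symmetry, $\int w(v,s)\,\nu(dv)=1$, and so $\int\pi\,d\nu=0$. The moment hypothesis now gives, under every $k$-coupling,
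$$\mathbb E\,w(S,s)=1,\qquad \mathbb E\,\pi(S)=0. \tag{5}$$

**Step 2: Blocks.** Put $u^2=(1-k\tau^2)/M$ and $\ell=\sqrt{\log(1/\eta)}$. Cut the original variables into $k+2M$ consecutive groups. The cuts can be placed so that the first $k$ groups have variance within $a^2$ of $\tau^2$, and the others have variance within $a^2$ of $u^2/2$. For part 2, add one auxiliary variable to each of the last $2M$ groups.

Apply Lemma 1 to each of the first $k$ groups, with order $k+1$ and tolerance $1/2$. This preserves their variances. Their sums $Z_1,\dots,Z_k$ are centered and satisfy
$$|Z_l|\le C\tau,\qquad \mathbb EZ_l^2\ge\tau^2/2. \tag{6}$$

For small $\delta$, each remaining group sum, divided by $u$, is within TV distance $\eta$ of $\mathcal N(0,1/2)$. The reason depends on the part.

- In part 1, use (F2). The differential entropy of $X_i$ is at least $\log(a_i/\kappa)$, so one can take $D=\log(\kappa\sqrt{2\pi e})$.
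- In part 2, (F3) bounds by $a$ the $L^1$ distance between the distribution functions of the original group sum and its normal approximation. After both are convolved with the auxiliary uniform law, their TV distance is at most $\eta/2$. The convolved normal law, rescaled by $u$, tends to $\mathcal N(0,1/2)$ in TV as $\delta\to0$.

Apply Lemma 1 with tolerance $\eta$ within each of these groups. Then join the groups in pairs, with the two members independent. We obtain $M$ blocks with sums $uY_1,\dots,uY_M$, where each $Y_j$ is centered and $|Y_j|\le C\ell$.

Let $\varphi_0\le1$ be the density of $\mathcal N(0,1/2)$. The law of each half of $Y_j$ dominates a density $\varphi_0-\phi$, where $0\le\phi\le\varphi_0$ and $\int\phi\le2\eta$. By convolution, the law of $Y_j$ dominates $(\varphi-4\eta)_+$.

Let $d$ be the largest integer with $\eta(d+\frac12)\le\ell$. On each cell $\eta[i-\frac12,i+\frac12)$ with $|i|\le d$, let $\psi$ equal the infimum of $\varphi-4\eta$ over that cell. Set $\psi=0$ elsewhere. For small $\eta$, this symmetric step function is positive on all these cells, and
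$$0<\beta:=1-\int\psi\le C\sqrt\eta .$$
Each $Y_j$ is therefore a mixture of two types.

- With probability $1-\beta$, it is *regular* and equals $\eta(I_j+U_j)$. Here $U_j$ is uniform on $[-\frac12,\frac12)$. The independent variable $I_j$ has a symmetric law with support $\{-d,\dots,d\}$, and this law depends only on $\eta$.
- With probability $\beta$, it is *irregular* and equals a centered variable $Y_j'$ bounded by $C\ell$.

Moreover, $\operatorname{Var}(\eta I_j)\to1$ as $\eta\to0$.

By Proposition 1, it remains to find a $k$-coupling of the $Y_j$ and $Z_l$ under which $S=u\sum_jY_j+Z$ has law $\nu$, where $Z=\sum_lZ_l$. By the same proposition, (5) holds for every $k$-coupling of these variables.

**Step 3: A reference coupling.** Apply Lemma 1, with tolerance $1/2$, to the centered indicators of irregularity. This gives $k$-wise independent types with at most $\beta M+C\sqrt M\le2\beta M$ irregular blocks. Call the first $3k$ regular blocks *shifting*, and call the other regular blocks *main*. The number $m$ of main blocks satisfies
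$$(1-2\beta)M-3k\le m\le M.$$

Given the types, apply Lemma 1 with tolerance $1/2$ to one centered variable from each block. Take $Y_j'$ from an irregular block, $\eta U_j$ from a main block, and $\eta I_j$ from a shifting block. Let $\omega$ record the types and these values, and let $W(\omega)$ be $u$ times the sum of these values. Then
$$|W|\le C(\beta\ell^2+\eta^2+\ell^2/M)^{1/2}. \tag{7}$$

Given $\omega$, draw the $I_j$ of main blocks and the $U_j$ of shifting blocks independently from their own laws. Put
$$A=u\eta\sum_{j\ \rm main}I_j,\qquad B=u\eta\sum_{j\ \rm shifting}U_j,$$
so that $S=A+B+W+Z$. Given all the types, any $k$ of the $Y_j$ are independent, and the law of each depends only on its own type. Thus the $Y_j$ form a $k$-coupling.

The variable $A$ is conditionally a sum of independent terms bounded by $u\ell$, with variance $(1-k\tau^2)(m/M)\operatorname{Var}(\eta I_j)$. Together with (7), this proves the following statement.

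> $(*)$ By taking $\eta$ small and then $M$ large, we can make $|B|+|W|$ arbitrarily small, and the first $k$ conditional moments of $A$ arbitrarily close to those of $\mathcal N(0,1-k\tau^2)$, uniformly in $\omega$.

Let $\mathbb E_0$ denote expectation when the $Z_l$ are independent of each other and of everything else. Define
$$\theta(\omega)=-\frac1{k!}\,\mathbb E_0[\pi(S)\mid\omega].$$
By (5), $\theta$ has mean zero. By $(*)$, its oscillation can be made arbitrarily small with $\tau$ fixed. We may therefore assume that $|\theta|\le c\tau^k$, with $c$ so small that, by (6),
$$1+\theta(\omega)\prod_{l=1}^k\frac{Z_l}{\mathbb EZ_l^2}\ge0. \tag{8}$$

Use (8) as the conditional density of $(Z_1,\dots,Z_k)$ given $\omega$, relative to the product of their laws. This is a perturbation of Farlie–Gumbel–Morgenstern type. Keep this vector conditionally independent of the other variables. Call the resulting law $Q_1$, with expectation $\mathbb E_1$.

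The density (8) leaves the conditional law of any $k-1$ of the $Z_l$ unchanged. The unconditional law of all $k$ is also unchanged, since $\theta$ has mean zero. Thus $Q_1$ is a $k$-coupling.

In the expansion of $\pi(S)$, the only term containing every $Z_l$ is $k!\prod_lZ_l$. The perturbation therefore raises the conditional expectation of $\pi(S)$ by $k!\theta$. Hence
$$\mathbb E_1[\pi(S)\mid\omega]=0. \tag{9}$$

**Step 4: Measures on lattice hyperplanes.** Fix $\omega$. Let $n_i$ count the main blocks with $I_j=i$, and put
$$t=\sum_iin_i,\qquad y=(n_i)_{i\notin\{0,1\}}.$$
Then $A=u\eta t$. Integer vectors $(n_i)$ with sum $m$ correspond bijectively to pairs $(t,y)\in\mathbb Z\times\mathbb Z^{2d-1}$. Define
$$D=\frac{y-\mathbb E_1[y\mid\omega]-\chi t}{\sqrt m},$$
where the vector $\chi$ makes $D$ uncorrelated with $t$. This vector depends only on $\eta$.

As $m\to\infty$, the pair $(t/\sqrt m,D)$ converges, with all moments, to a nondegenerate Gaussian vector. The two parts of the limit are independent. Let $\Gamma$ denote the limit of $D$.

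By (6) and $(*)$, we have $|B+W+Z|\le C\tau\le1$. For real $z$ in this range, $|s|\le T$, and polynomials $p$ of degree at most $k$, define
$$\Lambda_{s,z}(p)=\mathbb E_1[w(A+z,s)\,p(D)\mid\omega].$$

The first $k$ moments of $S$, and the conditional moments of $A+z$, are within $C\tau$ of the Gaussian moments once the later parameters are chosen. By (5), a sufficiently small $\tau$ therefore ensures $\Lambda_{s,z}(1)\ge1/2$. The coefficients of $w$ are bounded, so the asymptotic independence gives
$$\frac{\Lambda_{s,z}(p)}{\Lambda_{s,z}(1)}\longrightarrow\mathbb E\,p(\Gamma)\qquad(M\to\infty) \tag{10}$$
for each monomial $p$. The convergence is uniform in $\omega,s,z$ and $\nu$.

Let $\Phi(y)$ list the monomials of degrees $1,\dots,k$ in $y\in\mathbb R^{2d-1}$. The vector $\mathbb E\Phi(\Gamma)$ lies in the interior of the convex hull of the range of $\Phi$. Otherwise, separation would give a nonconstant polynomial that is everywhere at least its Gaussian mean, which is impossible. Consequently, $\mathbb E\Phi(\Gamma)$ is interior to the convex hull of finitely many points $\Phi(y^1),\dots,\Phi(y^J)$. This remains true after small perturbations of the vector and of the $y^j$. The points and the allowed perturbation depend only on $k$ and $\eta$.

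Suppose now that $t=(s-z)/(u\eta)$ is an integer. With this $t$ fixed, the possible values of $D$ form a translate of $m^{-1/2}\mathbb Z^{2d-1}$. Replace each $y^j$ by a nearest point of this lattice. The associated counts are $m\,\mathbb P(I_j=i)+O(\sqrt m)$, with $\eta$ fixed, so they are nonnegative for large $M$.

By (10), for large $M$ there is thus a nonnegative measure $\mu_{s,z}$ on valid count vectors such that
$$A=s-z\ \text{ on its support},\qquad \int p(D)\,d\mu_{s,z}=\Lambda_{s,z}(p)\quad(\deg p\le k). \tag{11}$$
The choice is measurable if ties are broken lexicographically and the nonnegative weights of least norm are used.

**Step 5: The final coupling.** Define a nonnegative measure $Q$ in three stages.

1. Draw $(\omega,Z_1,\dots,Z_k)$ from $Q_1$, and independently draw $s$ from $\nu$.
2. Draw the first $3k-1$ shifting variables $U_j$ independently and uniformly. Choose the last one in $[-\frac12,\frac12)$ so that $(s-z)/(u\eta)$ is an integer, where $z=B+W+Z$.
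3. Weight the count vectors by $\mu_{s,z}$. Assign the values $I_j$ to the main blocks uniformly among the arrangements with those counts.

Under $Q$ we have $S=A+z=s$. Stage 2 is the classical construction by addition modulo one. Given stage 1, it makes any $3k-1$ shifting variables independent and uniform.

Let $g$ be a product of bounded functions, one for each of at most $k$ of the variables $Y_j,Z_l$. Given $\omega$, let $g_0$ be the product of the factors that do not belong to main blocks.

The average of the other factors over arrangements is a polynomial $p_\omega(A,D)$. Its total degree is at most the number of main blocks involved. Indeed, the probability of prescribed values at $j$ positions is a product of falling factorials of the counts, of total degree $j$, divided by $m(m-1)\cdots(m-j+1)$. The same polynomial gives this average under $Q_1$.

For any bounded function $f$, we claim that
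$$\int f(S)\,g\,dQ=\mathbb E_1\Big[g_0\int f(s)\,w(S,s)\,p_\omega(s-z,D)\,\nu(ds)\Big], \tag{12}$$
where $z=B+W+Z$ and $S=A+z$ on the right.

To see this, integrate over stage 3. By (11), the result is $f(s)\,g_0\,\Lambda_{s,z}(p_\omega(s-z,\cdot))$. The last factor is a polynomial of degree at most $2k-1$ in $B$, and $g_0$ involves at most $k$ shifting variables. The product is therefore a sum of functions of at most $3k-1$ shifting variables. We may thus replace stage 2 by fully independent uniform variables, and (12) follows.

Take $g=1$ in (12). By (5), $\int f(S)\,dQ=\int f\,d\nu$. Hence $Q$ is a probability measure under which $S$ has law $\nu$.

Next take $f=1$. Since $p_\omega$ has total degree at most $k$, the coefficient of $s^k$ in $p_\omega(s-z,D)$ is a number $c(\omega)$ that depends on neither $z$ nor $D$. By (4),
$$\int g\,dQ=\mathbb E_1g-\mathbb E_1[g_0\,c(\omega)\,\pi(S)].$$
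If $c(\omega)\ne0$, then $g$ involves $k$ main blocks, so $g_0=1$. The last term thus equals $\mathbb E_1[c(\omega)\pi(S)]$, which vanishes by (9).

Therefore $Q$ and $Q_1$ have the same $k$-dimensional marginals, and $Q$ is a $k$-coupling. Proposition 1 completes the proof of Theorem 1. ∎

*Proof of Corollary 1.* The sum under any $k$-coupling has its first $k$ moments within $Ca$ of the Gaussian moments. Mix its law with $\nu^{\rm G}$, giving the latter weight $\sqrt a$, and reweight $\nu^{\rm G}$ to cancel the errors. The resulting law has the Gaussian moments and is within TV distance $\sqrt a$ of the original one. This proves one inclusion.

Conversely, take a law with the first $k$ Gaussian moments and finitely many bounded continuous test functions. Finitely many integrals against a probability measure can always be reproduced by a finitely supported probability measure [24]. Apply this to the moments and the test functions, and mix in a small multiple of $\nu^{\rm G}$.

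For small $a$, reweighting makes the moments equal to those of $\sum_iX_i+\xi$, while the law remains $(k,T)$-spread for a fixed $T$. Theorem 1, part 2, realizes this law up to $C_0a\to0$. A diagonal argument gives the other inclusion. ∎

### B. Proof of Theorem 2

We may assume that $\boldsymbol x\ne0$ and ignore players with $x_i=0$. A $k$-coupling of the scalar loads $\rho_i^\top x_i$ lifts to an element of $\Pi_k$: draw the $\rho_i$ independently, each conditionally on its load. We repeatedly use the implication
$$Q(\boldsymbol\rho^\top\boldsymbol x\ge t)>\varepsilon\ \text{ for some }Q\in\Pi_k\quad\Longrightarrow\quad V_k(\boldsymbol x)\ge t. \tag{13}$$

**The case $k=1$.** If an event $E$ has probability greater than $\varepsilon$, then $\mathbb E[\rho_i\mid E]\in P_i$ for every $i$. Hence $\mathbb E[\boldsymbol\rho^\top\boldsymbol x\mid E]\le h_1(\boldsymbol x)$. This is impossible for $E=\{\boldsymbol\rho^\top\boldsymbol x>h_1(\boldsymbol x)\}$, so $V_1\le h_1$.

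Fix $\varepsilon'\in(\varepsilon,1)$. Let $L_i$ be the quantile function of $\rho_i^\top x_i$ evaluated at a uniform point of $(1-\varepsilon',1)$. Any coupling of the $L_i$ can be used on an event of probability $\varepsilon'$, with the remaining parts of the laws used on its complement. Also, $\sum_i\mathbb EL_i\to h_1(\boldsymbol x)$ as $\varepsilon'\downarrow\varepsilon$.

By compactness, some coupling minimizes $\mathbb E(\sum_iL_i)^2$. Suppose that two of its support points have sums differing by more than $2\|\boldsymbol x\|_{\max}$. In some coordinate, the point with the larger sum exceeds the other by a positive amount of at most $2\|\boldsymbol x\|_{\max}$. Exchange that coordinate between equal small masses near the two points. This preserves the marginals and lowers the objective, a contradiction.

Thus $\sum_iL_i\ge\sum_i\mathbb EL_i-2\|\boldsymbol x\|_{\max}$ almost surely. Part 1 follows from (13).

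Under Assumption 3, $L_i$ has density at most $\kappa/(\varepsilon\|x_i\|)$. Its variance is therefore at least $\varepsilon^2\|x_i\|^2/(12\kappa^2)$. After centering and normalization, the $L_i$ satisfy (1) and the density hypothesis with constant $7\kappa/\varepsilon$, and with $a\le C\|\boldsymbol x\|_{\max}/\|\boldsymbol x\|$. These bounds are uniform in $\varepsilon'$.

For small $\delta_1$, apply Theorem 1 with $k=1$ and $\nu$ the point mass at zero. It makes $\sum_iL_i$ constant. Part 2 follows from (13) as $\varepsilon'\downarrow\varepsilon$.

**Normalization for $k\ge2$.** Let $v=(\sum_ix_i^\top\Sigma_ix_i)^{1/2}$, so that $\|\boldsymbol x\|/\kappa\le v\le\|\boldsymbol x\|$. Set
$$X_i=\frac{(\rho_i-\bar\rho_i)^\top x_i}{v},\qquad a_i=\frac{2\|x_i\|}{v},\qquad S=\sum_iX_i .$$
Then (1) holds with constant $2\kappa$, and so does the density hypothesis under Assumption 3. Note that $av=2\|\boldsymbol x\|_{\max}$.

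Cantelli's inequality, applied to both tails, gives
$$-v/z_2\le V_k(\boldsymbol x)-\bar{\boldsymbol\rho}^\top\boldsymbol x\le z_2v. \tag{14}$$
If $a$ exceeds a fixed positive constant, then $v\le C\|\boldsymbol x\|_{\max}$, and (14) proves parts 1 and 3. We may therefore assume that $a$ is small.

**The case $k=2$.** The upper bound is (14). For $z\in[z_2/2,z_2)$, consider the centered law on $\{z,-1/z\}$. It has variance one and gives mass $1/(1+z^2)>\varepsilon$ to $z$. All these laws are $(2,T)$-spread for one $T$ depending on $\varepsilon$.

Under Assumption 3, Theorem 1 attains each of them exactly. Then (13) gives $V_2\ge\bar{\boldsymbol\rho}^\top\boldsymbol x+zv$. Letting $z\uparrow z_2$ proves part 2.

In general, scale the two-point law by $(1+\operatorname{Var}\xi)^{1/2}\in[1,2]$, with $T$ chosen to allow this. Theorem 1, part 2, gives $V_2\ge\bar{\boldsymbol\rho}^\top\boldsymbol x+(z-C_0a)v$. This proves part 1.

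**The case $k\ge3$.** For $z\in[z_k,z_k+1]$, put
$$p_z(s)=\sum_{j=0}^r\frac{\mathrm{He}_j(z)\mathrm{He}_j(s)}{j!}.$$
We have $p_z(s)\ge K_r(z)$ for $s\ge z$. The polynomial $p_z^2$ has degree at most $k$ and Gaussian mean $K_r(z)$. Hence every $k$-coupling satisfies
$$Q(S\ge z)\le\frac{\mathbb E\,p_z(S)^2}{K_r(z)^2}\le\frac1{K_r(z)}+Ca .$$
Since $K_r'\ge2z_k>0$ on this interval, the right side is at most $\varepsilon$ for $z=z_k+C'a$ with a suitable $C'$. This proves the upper bound.

For the lower bound, fix $z\in(\zeta_r,z_k)$ with $z\ge z_k-\eta$, and let $\nu_z$ be the law in (F4). Choose $t>0$ so that $(1-t)/K_r(z)>\varepsilon$. The law $(1-t)\nu_z+t\nu^{\rm G}$ has the first $2r$ Gaussian moments.

If $k=2r+1$, its $k$th moment may differ from the Gaussian one by some amount $\Delta_0$. Cancel this difference by adding mass $|\Delta_0|/y^k$ at $y$ or at $-y$. This changes the moments of orders $0,\dots,k-1$ by $O(1/y)$. Fix $y$ large enough for these changes to be removed by reweighting $\nu^{\rm G}$, with room to spare.

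For small $a$, the same reweighting can also match the moments of $\sum_iX_i+\xi$. The resulting law is $(k,T)$-spread for a fixed $T$, since it dominates $\frac t2\nu^{\rm G}$ and has fixed support. It gives mass greater than $\varepsilon$ to $z$. Theorem 1, part 2, and (13) now give
$$V_k(\boldsymbol x)\ge\bar{\boldsymbol\rho}^\top\boldsymbol x+(z-C_0a)v\ge h_k(\boldsymbol x)-\eta\|\boldsymbol x\|-2C_0\|\boldsymbol x\|_{\max}.$$
This proves part 3. ∎

### C. Proof of Theorem 3

By Assumption 1, $\boldsymbol F$ is continuous and strongly monotone. Its variational inequality on any nonempty compact convex set therefore has exactly one solution [25, Th. 2.3.3]. By convexity of the $p_i$, this solution is a GWE.

For part 1, take $\boldsymbol x\in\boldsymbol{\mathcal X}$. If $\|\boldsymbol x\|\ge R/\delta_1$, then Theorem 2 gives $V_k(\boldsymbol x)=h_k(\boldsymbol x)$. Otherwise,
$$V_k(\boldsymbol x)\le h_k(\boldsymbol x)\le(\sqrt N+z_2)\|\boldsymbol x\|\le b,$$
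and $\boldsymbol x$ belongs to both sets. Thus $\mathcal C_k=\mathcal R_k(b)$.

For part 2, the upper bounds of Theorem 2 give $\mathcal R_k(b')\subseteq\mathcal C_k$. Its lower bounds give $h_k(\boldsymbol y)\le b'+\Delta$ for every $\boldsymbol y\in\mathcal C_k$.

Put $t=\Delta/(\Delta+\gamma N)$ and $\boldsymbol y'=(1-t)\boldsymbol y+t\bar{\boldsymbol x}$. Convexity of $h_k$ gives $\boldsymbol y'\in\mathcal R_k(b')$. The variational inequality at $\boldsymbol x^\star$ then yields
$$\boldsymbol F(\boldsymbol x^\star)^\top(\boldsymbol x^\star-\boldsymbol y)\le\boldsymbol F(\boldsymbol x^\star)^\top(\boldsymbol y'-\boldsymbol y)\le2tNRG\le\frac{2RG}{\gamma}\Delta .$$
By convexity of the $p_i$, the left side is at least the total gain in the statement. ∎
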